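# ENUMERATING THE ZEROS IN A LEVEL SET ALONG COMPLEX NEWTON PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globalized Newton methods aim at one solution, and their guarantees usually end where the Jacobian becomes singular. We show how to find all solutions in the connected level set of the initial guess when the equations are complex analytic. Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map of degree $d$, bounded by $M$ on the ball of radius 4. We assume that the connected level set stays in the unit ball when its level is raised by a factor $C\sqrt n$, with an absolute constant $C$, and that the critical values of $F$ on this larger set have norm at least $\eta$. A randomized algorithm then lists approximations of distinct zeros in the larger set. The first $K$ of them cost polynomially many evaluations and exact arithmetic operations in $n$, $d$, $K$, $\log(M/\eta)$, and $\log(1/p)$, even if there are exponentially many zeros. The algorithm stops by itself, and with probability at least $1-p$ it has then found every zero of the original level set. The result extends to bounded holomorphic maps. It also extends to singular zeros, at a cost polynomial in a bound on the number of zeros in the larger set, counted with multiplicity.

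**Key words.** Newton path, globalization, multiple solutions, deflation, trace test, complexity

**AMS subject classifications.** 65H10, 65H20, 65Y20, 32H35

## 1. Introduction

Let $F$ be a holomorphic map in $n$ complex variables with values in $\mathbb C^n$ and Jacobian $J$. Given an initial guess $x_0$, we want to solve

$$F(x)=0. \tag{1.1}$$

Damped Newton methods approximate the Newton path, which is the branch through $x_0$ of

$$F(x)=\zeta F(x_0) \tag{1.2}$$

along which $\zeta$ decreases from 1 to 0. Backward step control [15, 16] follows this path to its end if the connected level set of $x_0$ is compact and the path avoids singular Jacobians, under some further assumptions.

Two questions remain. What can be done when the iteration meets a singularity? How can the other solutions in the level set be reached? The questions are linked. A bounded component of $\{\|F\|<s\}$ without singular points covers a ball and hence contains exactly one zero. Several solutions therefore occur only together with singularities. We answer both questions by letting $\zeta$ move in the complex plane.

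We use Euclidean norms and the induced operator norms, write $B(x,s)$ for open balls, and put $\Delta=\det J$. The *cost* of an algorithm is the number of evaluations of $F$, exact real arithmetic operations, comparisons, square roots, and Gaussian samples that it uses. Derivatives and Taylor coefficients of polynomials of known degree are obtained from values by interpolation.

## 2. Contributions

The main result is Theorem 9.1. Under a boundedness assumption on an enlarged level set, and for simple zeros, it enumerates solutions of (1.1) at a cost polynomial in the number found so far. The cost bound holds for every input and every run. Randomness only affects whether the list is complete. The Bézout number and the condition numbers along the paths do not appear, and the distance from 0 to the critical values enters through its logarithm. In particular, at polynomial cost we either find a second solution or conclude, with small error probability, that the level set of $x_0$ contains only one.

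The proof rests on two theorems about power sums over the zeros that are already known.

1. If a zero is missing, then a power sum has a large Taylor coefficient of *polynomially bounded* order (Theorem 7.2).
2. Any such coefficient can be converted into a new zero, deterministically and at polynomial cost (Theorem 8.1).

## 3. Summary

Section 4 reviews earlier work. Section 5 states the assumptions and collects local estimates. Section 6 provides a step size control for moving along complex curves. The stopping test is analyzed in Section 7 and the deflation step in Section 8. Section 9 assembles the algorithm, and Section 10 treats holomorphic maps and singular zeros.

## 4. Existing approaches

Branin [4] proposed to find several solutions by continuing the real curve (1.2) through singular points along $\pm\operatorname{adj}(J)F$; see also [11]. The real component through $x_0$ need not contain all solutions. Deflation [5, 9] modifies $F$ so that known zeros repel the iteration, but it does not guarantee that all other zeros are found.

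The cost of path tracking is bounded by the condition length of the path [19]. Such bounds yield one zero of a random polynomial system in average polynomial time [2, 13] and in smoothed polynomial time [6]. For the Newton path, Armentano and Shub [1] obtain an average cost polynomial in the input size and the Bézout number. Worst-case methods for all zeros have a cost that is exponential in $n$ [17], or polynomial in the degrees of intermediate varieties [10]. Lifting one branch of a curve to a power series recovers the whole curve [12], at a cost polynomial in its degree. These worst-case bounds do not shrink when only a few of exponentially many zeros are wanted.

Closest to our work are monodromy solvers [8] and trace tests [14, 20], including their local form based on derivatives [3]. The analysis in [8] counts paths and assumes uniformly distributed monodromy permutations. Trace tests decide completeness by an exact algebraic identity. We take from this literature the idea of examining symmetric functions of the known solutions. Our test is an inequality with a quantitative gap, it works inside one level set, and its failure leads to a new solution. We know of no published enumeration method with the guarantee of Theorem 9.1.

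From [15] we take the principle that a step should be controlled by a backward error and need not follow a prescribed trajectory accurately. Taylor coefficients are used to locate singularities in path tracking in [21]. Bezoutians, which appear in Section 7, are a classical tool of residue theory [7].

## 5. Level sets and inverse branches

**Definition 5.1.** We denote by $\mathcal T(s)$ the connected component of $\{\|F\|\le s\}$ that contains $x_0$, and by $\mathcal U(s)$ the corresponding component of $\{\|F\|<s\}$.

Until Section 10, $F$ is a polynomial map of degree at most $d$, and $C=2^{17}$. We are given numbers $r_0\ge\|F(x_0)\|$, $\eta\in(0,r_0]$, and $M$ such that:

**A1.** The set $U:=\mathcal U(C\sqrt n\,r_0)$ is contained in $B(0,1)$.

**A2.** $\|F\|\le M$ on $B(0,4)$.

**A3.** $J(x)$ is invertible for all $x\in U$ with $\|F(x)\|<\eta$.

For $r_0=\|F(x_0)\|$, the set $\mathcal T(r_0)$ is the level set considered in [15]. A1 asks for boundedness at a higher level, and the radius 1 is a normalization. Given A1, assumption A3 holds for some $\eta$ exactly if the zeros in $U$ are simple. Nothing is assumed about $J$ elsewhere, not even at $x_0$.

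After multiplying $F$ by a constant, we may assume $C\sqrt n\,r_0=4$. Then $M\ge4$ and $\eta\le2^{-15}$. We abbreviate

$$r=8r_0,\quad \chi=64\sqrt n,\quad \nu=nd,\quad \varepsilon_0=\frac{\eta^2}{16M},\quad \delta=\frac{r_0}{M},\quad \vartheta=\frac{\eta^n}{2}\Big(\frac\delta2\Big)^{\nu},$$

and note that $4r=1/(16\chi)$. When $K$ zeros are known, *polynomial* means bounded by a universal polynomial in $n$, $d$, $K$, and $\log(M/\eta)$. A positive number is *moderate* if the absolute value of its logarithm is polynomial.

We use the following facts [18, Section 15.1]. A proper holomorphic map between domains of $\mathbb C^n$ is open and surjective. Its critical values form a proper analytic subset. All regular values have the same finite number of preimages, called the degree, and critical values have fewer. By Riemann's extension theorem, a symmetric polynomial in the values of a bounded holomorphic function on the regular fibers extends holomorphically to the whole target.

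By A1, the map $F:U\to B(0,4)$ is proper. Let $D$ be its degree. By A3, there are holomorphic inverse branches

$$\xi_1,\dots,\xi_D:B(0,\eta)\to U.$$

Their images, the *sheets*, are the components of $U\cap\{\|F\|<\eta\}$. A point $x$ on the $i$th sheet with $\|F(x)\|\le\varepsilon_0$ is called a *representative* of the zero $\xi_i(0)$.

**Lemma 5.2.**

i) *We have $\|\xi_i'(y)\|\le2/\eta$ for $\|y\|\le\eta/2$, and $|\Delta(\xi_i(0))|\ge\eta^n$.*

ii) *The $i$th sheet contains $B(\xi_i(0),\eta/M)$. A representative lies within $\eta/(8M)$ of its zero.*

iii) *For $\|y\|\le\varepsilon_0$, the full step Newton method for $F(x)=y$, started at a representative of $\xi_i(0)$, converges to $\xi_i(y)$ with errors $e_k\le2^{1-2^k}e_0$.*

iv) *For $\|x\|\le1$, the maximum of $|\Delta|$ on the closed ball of radius $\delta$ around $x$ is at least $2\vartheta$.*

*Proof.* Assertion i) is Cauchy's estimate for $\xi_i$. Cauchy's estimate and A2 also show that $F$ and $J$ are $M$-Lipschitz on $B(0,2)$. Thus $\|F\|<\eta$ on the connected set $B(\xi_i(0),\eta/M)$, and ii) follows with i).

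In iii) we have $e_0\le4\varepsilon_0/\eta=\eta/(4M)$. Within this distance of $\xi_i(y)$ we have $\|J^{-1}\|\le4/\eta$. Hence $e_{k+1}\le(2M/\eta)e_k^2$, which gives the bound.

The maximum principle on complex lines shows that a polynomial $f$ of degree at most $\nu$ satisfies

$$|f(x')|\le\max(1,\|x'-x\|/\delta)^\nu\max_{\|w\|\le\delta}|f(x+w)|. \tag{5.1}$$

For $f=\Delta$ and $x'=\xi_1(0)$ this yields iv). □

By ii), distances reveal whether two representatives belong to the same zero.

**Lemma 5.3.** *Let $f$ be a homogeneous polynomial of degree $m$ on $\mathbb C^n$, and let $\|f\|$ be its maximum modulus on the unit sphere. A uniformly distributed unit vector $c$ satisfies $|f(c)|\ge\chi^{-m}\|f\|$ with probability at least $3/4$.*

*Proof.* We may assume $m\ge1$ and, by unitary invariance, $|f(1,0,\dots,0)|=\|f\|=1$. Write $c=G/\|G\|$ with a standard complex Gaussian vector $G$. For fixed $G_2,\dots,G_n$ we have $|f(G)|=\prod_{i=1}^m|G_1-\omega_i|$ with suitable $\omega_i$, so

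$$|f(G)|^{-1/m}\le\frac1m\sum_i|G_1-\omega_i|^{-1}.$$

The density of $G_1$ is at most $1/\pi$, so each $|G_1-\omega_i|^{-1}$ has expectation at most 2. By Markov's inequality, $|f(G)|<16^{-m}$ has probability at most $1/8$, and $\|G\|>4\sqrt n$ has probability at most $1/16$. □

## 6. Step size control in complex time

Let $H:\mathbb C^N\to\mathbb C^{N-1}$ and $\varphi:\mathbb C^N\to\mathbb C$ be polynomial maps of degree at most $d'$. We want to leave a ball along a level curve of $H$ without letting $|\varphi|$ become small.

Let $Y$ be the vector of signed maximal minors of $H'$, so that $H'Y=0$. On the curve (1.2), the $x$-part of $Y$ is a complex multiple of the Newton increment wherever that is defined and nonzero. Suppose that $R\ge1$, $\Gamma\ge2$, and

$$\|z_0\|\le R,\quad\varphi(z_0)=1,\quad\|Y(z_0)\|\ge1/\Gamma,\quad\|H\|,\|Y\|,|\varphi|\le\Gamma\ \text{ on }B(0,R+3). \tag{6.1}$$

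For a tolerance $\tau\in(0,1)$ we set

$$A=\Big\lceil\frac{\log(8\Gamma^3)}{\log(4/3)}\Big\rceil,\qquad\mu=\frac1{8R^2},\qquad\theta=\Big(1+\frac\mu{16}\Big)^{-1/2},$$

$$L_0=\Big\lceil\frac{\log(2\Gamma^{A+2})}{\log(1/\theta)}\Big\rceil,\qquad q=\lceil\log_2(L_0\Gamma/\tau)\rceil.$$

Let $\Phi_t(z)=\sum_{k\ge0}\alpha_k(z)t^k$ be the local flow of the field $X=\varphi^AY$ in complex time. It preserves $H$. Define

$$\pi_z(t)=\sum_{k=0}^q\alpha_k(z)t^k,\qquad E(z,s)=\mu\|z\|^2+\sum_{k=1}^q\|\alpha_k(z)\|^2s^{2k}.$$

Let $Q$ be the least power of two above $q(1+q(A+N)d')$. For $k\le q$, the polynomial $t\mapsto\alpha_k(\pi_z(t))$ has degree less than $Q$.

Put $s_l=\Gamma\theta^l$. As long as $\|z_l\|\le R$, we perform the following step.

**(CS)** If $E(z_l,s_{l+1})\ge1$, set $z_{l+1}=z_l$. Otherwise set $z_{l+1}=\pi_{z_l}(t_l)$, where $t_l$ maximizes $E(\pi_{z_l}(t),s_{l+1})$ among the $Q$ solutions of $t^Q=(s_{l+1}/4)^Q$.

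The rule seeks points where the flow has large Taylor coefficients. Inside a ball these coefficients are bounded, so the iterates must leave.

**Lemma 6.1.** *For all $z$ and $s>0$, the mean of $E(\pi_z(t),\theta s)$ over the solutions of $t^Q=(\theta s/4)^Q$ is at least $E(z,s)$.*

*Proof.* The group property of the flow gives

$$\alpha_k(\Phi_t(z))=\sum_{i\ge0}\binom{k+i}{i}\alpha_{k+i}(z)t^i.$$

The polynomial $\alpha_k(\pi_z(t))$ has the same coefficients up to order $q$. Apply the discrete Parseval identity to each term of $E$, and discard the nonnegative contributions with $k+i>q$. The mean is then at least

$$\mu\|z\|^2+\sum_{j=1}^q\|\alpha_j(z)\|^2(\theta s)^{2j}\Big[\mu16^{-j}+\sum_{i=0}^{j-1}\binom ji^216^{-i}\Big].$$

Since $\mu\le1$, the bracket is at least $\sum_{i=0}^j\binom ji(\mu/16)^i=\theta^{-2j}$. □

**Theorem 6.2.** *Under (6.1), rule (CS) stops at some $z_L$ with $L<L_0$, and:*

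i) *$R<\|z_L\|\le R+1$.*

ii) *$|\varphi(z_l)|\ge1/2$ for all $l\le L$.*

iii) *Each $z_l$ with $l<L$ is joined to $z_{l+1}$ by an arc on which $\|z-z_l\|\le1$ and $\|H(z)-H(z_0)\|\le\tau$.*

*The number of operations and of evaluations of $H$ and $\varphi$ is bounded by a polynomial in $N$, $d'$, $R$, $\log\Gamma$, and $\log(1/\tau)$.*

*Proof.* We have $E(z_0,s_0)\ge\|Y(z_0)\|^2\Gamma^2\ge1$. By Lemma 6.1,

$$E(z_l,s_l)\ge1\quad\text{for every iterate.} \tag{6.2}$$

If a step is taken, then $\|\alpha_k(z_l)\|s_{l+1}^k\le1$ for $1\le k\le q$. Thus $\|\pi_{z_l}(t)-z_l\|\le1$ for $|t|\le s_{l+1}/2$. In particular, all iterates have norm at most $R+1$. On this disc, $H(\pi_{z_l}(t))-H(z_l)$ is bounded by $2\Gamma$ and vanishes to order $q+1$ at $t=0$. The Schwarz lemma gives

$$\|H(\pi_{z_l}(t))-H(z_l)\|\le\Gamma2^{-q}\le\tau/L_0\quad\text{for }|t|\le s_{l+1}/4. \tag{6.3}$$

Suppose that $\|X\|\le v$ on $B(z,\varrho)$, where $\varrho\le1$ and $\|z\|\le R+1$. Then $\Phi_t(z)$ is holomorphic and stays in that ball for $|t|<\varrho/v$. Hence $\|\alpha_k(z)\|\le(v/\varrho)^k$ for $k\ge1$, and

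$$sv/\varrho\le\tfrac12\quad\text{implies}\quad E(z,s)\le\tfrac12+\tfrac13<1. \tag{6.4}$$

With $\varrho=1$ and $v=\Gamma^{A+1}$, (6.2) and (6.4) show that the index $L_0$ is never reached. This proves i), and iii) follows from (6.3).

The function $\varphi$ is $\Gamma$-Lipschitz on $B(0,R+2)$. If $|\varphi(z_l)|<1/2$, we can therefore take $\varrho=1/(4\Gamma)$ and $v=(3/4)^A\Gamma\le1/(8\Gamma^2)$. As $s_l\le\Gamma$, (6.4) contradicts (6.2). This proves ii).

Finally, $(k+1)\alpha_{k+1}(z)$ is the coefficient of $t^k$ in $X(\sum_{i\le k}\alpha_i(z)t^i)$ and can be found by interpolation. The numbers $A$, $L_0$, $q$, and $Q$ obey polynomial bounds in the stated quantities. □

The tolerance $\tau$ can be chosen after $H$ and $\varphi$, at logarithmic cost. This will be essential in Section 8. We first use the theorem to start the enumeration.

**Lemma 6.3.** *There is a procedure of polynomial cost that returns a representative of a zero in $\mathcal T(r)$ with probability at least $3/4$, and otherwise reports failure.*

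*Proof.* By Lemma 5.2 iv), some homogeneous part of $c\mapsto\Delta(x_0+\delta c)$ has maximum modulus at least $2\vartheta/(\nu+1)$ on the unit sphere. Draw a uniform unit vector $c$. Evaluate $\Delta(x_0+\delta\omega c)$ at all roots of unity $\omega$ whose order divides the least power of two above $\nu$. The homogeneous parts are discrete Fourier coefficients of these values. By Lemma 5.3, with probability at least $3/4$ one of the points, say $x_0'$, satisfies

$$|\Delta(x_0')|\ge2\vartheta\chi^{-\nu}/(\nu+1).$$

If none does, report failure. Otherwise $\|F(x_0')\|\le2r_0$ and $x_0'\in\mathcal T(r)$.

Apply Theorem 6.2 with $z=(x,\zeta,w)$, $z_0=(x_0',1,\varepsilon_0)$, $R=3$, $\tau=\varepsilon_0/2$, and

$$H=\big(F(x)-\zeta F(x_0'),\ \zeta w/\varepsilon_0-1\big),\qquad\varphi=w/\varepsilon_0.$$

The $\zeta$-component of $Y(z_0)$ is $\pm\Delta(x_0')/\varepsilon_0$, so (6.1) holds with a moderate $\Gamma$.

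By ii) and iii), $|\zeta|\le2(1+\tau)\le5/2$ at the iterates and $|\zeta|\le7/2$ on the arcs. Hence $\|F(x)\|\le7r_0+\tau\le r$ throughout, and $x$ stays in $\mathcal T(r)\subset B(0,1)$. By i), the last iterate has $|w|>1$. Therefore $|\zeta|\le2\varepsilon_0$ and $\|F(x)\|\le\varepsilon_0$. The sheet of $x$ is connected, so its zero lies in $\mathcal T(r)$. □

## 7. A stopping test

Assume that representatives of $K\ge1$ distinct zeros are known. We number the branches so that these zeros are $\xi_1(0),\dots,\xi_K(0)$. For unit vectors $a,c$ and $0\le j\le\nu$, expand

$$\frac1K\sum_{k=1}^K\big(a^T\xi_k(\zeta c)\big)^j=\sum_{m\ge0}g_{j,m}(a,c)\zeta^m,\qquad|\zeta|<\eta. \tag{7.1}$$

Each $g_{j,m}$ is a polynomial, homogeneous of degree $j$ in $a$ and of degree $m$ in $c$. The left side of (7.1) is bounded by 1, so

$$|g_{j,m}(a,c)|\le\eta^{-m}. \tag{7.2}$$

If $K=D$, the left side extends to $|\zeta|<4$ and its coefficients decay. We test for growth by means of the ratios

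$$\kappa_{j,m}=\frac{|g_{j,m}|}{1+|g_{j,0}|+\dots+|g_{j,m-1}|},\qquad m\ge1.$$

The coefficients can be computed to accuracy $\varepsilon$ at a cost that is also polynomial in $m$ and $\log(1/\varepsilon)$. To do so, evaluate (7.1) by Lemma 5.2 iii) at $Q'>m$ equidistant points of $|\zeta|=\varepsilon_0$ and take a discrete Fourier transform. By (7.2), the aliasing error is at most $2\eta^{-m}(\varepsilon_0/\eta)^{Q'}$.

Define the moderate number $B$ and the polynomially bounded integer $m_0$ by

$$B=2K(n^2\chi)^\nu M^n,\qquad m_0=\lceil4\log_2(3B/\vartheta)\rceil.$$

**Lemma 7.1.** *Suppose that*

$$|g_{j,m}(a,c)|\le8^m\chi^{j+m}\quad\text{for all unit }a,c\text{ and all }j\le\nu,\ m\le m_0. \tag{7.3}$$

*Then either all or none of the zeros in $\mathcal T(r)$ are known.*

*Proof.* We construct a polynomial that is close to $\Delta$ on one part of $\mathcal T(r)$ and close to zero on the rest.

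*Step 1: the Bezoutian.* Let

$$\beta(x,x')=\det\int_0^1J(x'+t(x-x'))\,dt.$$

This polynomial has degree at most $\nu$, and $|\beta|\le M^n$ for $\|x\|,\|x'\|\le1$. The integral maps $x-x'$ to $F(x)-F(x')$. Hence $\beta(x,x')=0$ for distinct points of one fiber, whereas $\beta(x,x)=\Delta(x)$. Put

$$G(x,y)=\sum_{k=1}^K\beta(x,\xi_k(y))=\sum_{m\ge0}G_m(x,y),$$

where the polynomial $G_m$ is homogeneous of degree $m$ in $y$. Then

$$G(x,F(x))=\begin{cases}\Delta(x)&\text{on the sheets }1,\dots,K,\\0&\text{on the other sheets.}\end{cases} \tag{7.4}$$

*Step 2: bounds for $G_m$.* Fix a unit vector $c$ and $m\le m_0$. For a polynomial $f$, let $\mathcal L(f)$ be the coefficient of $\zeta^m$ in $K^{-1}\sum_{k\le K}f(\xi_k(\zeta c))$.

Cauchy's estimate on the torus $|a_i|=n^{-1/2}$ and (7.3) bound $|\mathcal L|$ by $n^{j/2}8^m\chi^{j+m}$ on every monomial of degree $j\le\nu$. There are at most $n^j$ such monomials. If $|f|\le M^n$ on the unit ball, their coefficients in $f$ are at most $n^{j/2}M^n$ in modulus. Taking $f=\beta(x,\cdot)$ and summing over $j$, we obtain

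$$|G_m(x,y)|\le B(8\chi\|y\|)^m\quad\text{for }\|x\|\le1,\ m\le m_0.$$

Since $8\chi\cdot4r=1/2$, the polynomial $u(x)=\sum_{m\le m_0}G_m(x,F(x))$ satisfies

$$|u|\le2B,\qquad|u-\Delta|\le3B\qquad\text{on }U\cap\{\|F\|<4r\}.$$

*Step 3: the product is small.* By (7.4), $h=u(u-\Delta)$ is $O(\|F\|^{m_0+1})$ near *every* zero in $U$, known or not. The power sum $\sum_{x\in U,\,F(x)=y}h(x)^i$ is holomorphic in $y$. It is bounded by $D(6B^2)^i$ on $B(0,4r)$ and vanishes to order at least $i(m_0+1)$ at 0. By the Schwarz lemma, its modulus is at most $D(6B^22^{-m_0-1})^i$ for $\|y\|\le2r$.

For a finite family of complex numbers, the upper limit of the $i$th roots of the moduli of its power sums is the largest modulus in the family. Letting $i\to\infty$ therefore removes the factor $D$. First on regular fibers, and then by continuity, we get

$$|h|\le3B^22^{-m_0}\quad\text{on }U\cap\{\|F\|<2r\}. \tag{7.5}$$

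*Step 4: connectedness.* Let $\mathcal T_1$ be the set of $x\in\mathcal T(r)$ that have a point with $|u|\ge\vartheta$ at distance at most $\delta$. Define $\mathcal T_2$ in the same way with $u-\Delta$. Both sets are closed, and they cover $\mathcal T(r)$ by Lemma 5.2 iv).

Suppose that $x\in\mathcal T_1\cap\mathcal T_2$, with witnesses $x'$ and $x''$. On a complex line through $x'$ and $x''$, take the closed disc of radius $4\delta$ centered at $x'$. It lies in $B(x,8\delta)$, which is contained in $U\cap\{\|F\|<2r\}$. On this disc,

$$v_1=\log\frac{|u|}{3B}\quad\text{and}\quad v_2=\log\frac{|u-\Delta|}{3B}$$

are subharmonic and nonpositive. The boundary mean of $v_1$ is at least $v_1(x')$. Since $\|x''-x'\|\le2\delta$, the Poisson kernel at $x''$ is at least $1/3$, so the boundary mean of $v_2$ is at least $3v_2(x'')$. At some boundary point, therefore,

$$|h|\ge9B^2\Big(\frac{\vartheta}{3B}\Big)^4\ge9B^22^{-m_0}.$$

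This contradicts (7.5).

Thus the two sets are disjoint, and one of them is empty. By (7.4) and Lemma 5.2 i), the known zeros in $\mathcal T(r)$ belong to $\mathcal T_1$ and the unknown ones to $\mathcal T_2$. □

**Theorem 7.2 (Detection).** *Suppose that $\mathcal T(r)$ contains both a known and an unknown zero. For independent uniform unit vectors $a,c$, with probability at least $1/2$ we have $\kappa_{j,m}\ge4$ for some $j\le\nu$ and $1\le m\le m_0$.*

*Proof.* By Lemma 7.1, (7.3) fails for some $j,m$ at some pair $(a^*,c^*)$. Apply Lemma 5.3 first to $g_{j,m}(a^*,\cdot)$ and then to $g_{j,m}(\cdot,c)$. With probability at least $9/16$ we obtain $|g_{j,m}(a,c)|>8^m$.

In this event $m\ge1$, because $|g_{j,0}|\le1$. If all of $\kappa_{j,1},\dots,\kappa_{j,m}$ were less than 4, their denominators would grow at most by a factor 5 at each index, starting from at most 2. This would give $|g_{j,m}|\le8\cdot5^{m-1}\le8^m$. □

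## 8. Deflation by a Taylor remainder

A large ratio $\kappa_{j,m}$ has a geometric meaning. Consider the curve of $K$-tuples of distinct points with common residual $\zeta c$. Subtract from the power sum its Taylor polynomial of degree $m-1$, and divide by $\zeta^m$. The resulting function is regular at the tuple of known zeros and at its permutations, and it is larger there than anywhere on $|\zeta|=1$. By the maximum principle it has a pole, and every pole contains a new zero. We use Theorem 6.2 to reach one.

**Theorem 8.1 (Deflation).** *Given unit vectors $a,c$ and indices $j\le\nu$, $1\le m\le m_0$ with $\kappa_{j,m}\ge3$, a representative of an unknown zero in $U$ can be computed deterministically at polynomial cost.*

*Proof.* Write $g(\zeta)=\sum_ig_i\zeta^i$ for the series (7.1), and put

$$P(\zeta)=\sum_{i<m}g_i\zeta^i,\qquad\psi(\zeta)=\frac{g(\zeta)-P(\zeta)}{\zeta^m},\qquad T=1+\sum_{i<m}|g_i|.$$

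By (7.2), we have $1\le T\le\eta^{-m}$ and, for $|\zeta|\le\eta/2$,

$$|\psi(\zeta)|\le2\eta^{-m},\qquad|\psi(\zeta)-g_m|\le2|\zeta|\eta^{-m-1}. \tag{8.1}$$

*Step 1: the curve.* Choose, in this order,

$$\zeta_0=\varepsilon_0\eta^m,\qquad\Psi=4\Big(\frac2{\varepsilon_0\eta}\Big)^m,\qquad\sigma=\zeta_0\Big(\frac\eta{4M\sqrt n}\Big)^{K^2},\qquad b=\lceil\log_2(8/\sigma)\rceil,$$

$$R=\sqrt{K+2},\qquad\lambda=\frac{\sigma}{2((R+1)\Psi)^b},\qquad\tau=\frac{\eta\lambda^m}{8\nu}.$$

These numbers are moderate, $b$ is polynomial, and $\tau\le\varepsilon_0/8$. Compute a polynomial $\hat P$ of degree less than $m$ whose coefficients differ from those of $P$ by at most $\tau/4$ in total. For $z=(v_1,\dots,v_K,\zeta,w)\in\mathbb C^{Kn+2}$, let

$$H(z)=\Big(F(v_1)-\zeta c,\ \dots,\ F(v_K)-\zeta c,\ \ \Psi\zeta^mw-\frac1K\sum_k(a^Tv_k)^j+\hat P(\zeta)\Big).$$

At the point $(\xi_1(\zeta_0c),\dots,\xi_K(\zeta_0c),\zeta_0,\psi(\zeta_0)/\Psi)$ we have $\|H\|\le\tau/4$. Moreover, $|\psi(\zeta_0)|\ge3T-1/4$ by (8.1). Lemma 5.2 iii) lets us approximate this point at polynomial cost by $z_0=(v^0_1,\dots,v^0_K,\zeta_0,w_0)$, where $v_k^0$ represents $\xi_k(0)$ and

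$$\|H(z_0)\|\le\tau/2,\qquad\tfrac52T\le\Psi|w_0|\le\Psi.$$

In particular, $\|z_0\|\le R$.

*Step 2: the steering function.* For each pair $i<k$, select a coordinate in which $v_i^0-v_k^0$ has largest modulus. This modulus is at least $\eta/(2M\sqrt n)$ by Lemma 5.2 ii). Let $V(v)$ be the product of the selected coordinates of the differences $v_i-v_k$, and set

$$\varphi(z)=\frac{\zeta\,V(v)\,w^b}{\zeta_0\,V(v^0)\,w_0^b}.$$

Let $\operatorname{sep}(v)$ be the minimum of 1 and all $\|v_i-v_k\|$ with $i\ne k$. If all $v_k$ lie in $U$, each factor of $V$ has modulus at most 2, so

$$|\varphi(z)|\le\frac{|\zeta|\operatorname{sep}(v)}{\sigma}\Big|\frac w{w_0}\Big|^b. \tag{8.2}$$

Deleting the $\zeta$-column of $H'$ leaves a block triangular matrix. Hence

$$\|Y(z_0)\|\ge\Psi\zeta_0^m\prod_k|\Delta(v_k^0)|\ge\Psi\zeta_0^m(\eta/2)^{nK}.$$

The degrees of $H$ and $\varphi$ are polynomial. Their defining formulas and the growth estimate (5.1) give moderate bounds for $H$, $Y$, and $\varphi$ on $B(0,R+3)$. Thus (6.1) holds with a moderate $\Gamma$. We run (CS) with tolerance $\tau/2$. The cost is polynomial, and $\|H\|\le\tau$ on all arcs.

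*Step 3: confinement.* We claim that every iterate has $v_k\in U$ for all $k$ and $|\zeta|\le1$. Suppose this holds at $z_l$. On the next arc, $|\zeta|\le2$ and $\|F(v_k)\|\le2+\tau<4$. So each $v_k$ stays in the component $U$.

If $|\zeta|\ge1$ at $z_{l+1}$, the last component of $H$ gives

$$\Psi|w|\le T+2\tau\le\tfrac54T,$$

and hence $|w/w_0|\le1/2$. Then (8.2) yields $|\varphi|\le2^{1-b}/\sigma\le1/4$, contrary to Theorem 6.2 ii). This proves the claim.

*Step 4: the last iterate consists of distinct zeros.* Since $R<\|z_L\|\le R+1$, Step 3 implies $1<|w|\le R+1$ at $z_L$. The last component of $H$ gives $\Psi|\zeta|^m\le T+2\tau\le2\eta^{-m}$, so $|\zeta|\le\varepsilon_0/2$. Each $v_k$ therefore represents some zero $\xi_{\iota(k)}(0)$, and

$$\|v_k-\xi_{\iota(k)}(\zeta c)\|\le2\tau/\eta. \tag{8.3}$$

From $|\varphi(z_L)|\ge1/2$, $|w/w_0|\le(R+1)\Psi$, and (8.2), we obtain

$$|\zeta|\ge\lambda,\qquad\operatorname{sep}(v)\ge\lambda.$$

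As $4\tau/\eta<\lambda$, (8.3) shows that $\iota$ is injective.

*Step 5: one of them is new.* Suppose that $\iota$ permutes $\{1,\dots,K\}$. By (8.3), the power sum in $H$ then differs from $g(\zeta)$ by at most $2\nu\tau/\eta$. With (8.1), it follows that

$$\Psi|\zeta|^m\le\Psi|\zeta^mw|\le|g(\zeta)-P(\zeta)|+\frac{4\nu\tau}{\eta}\le2\eta^{-m}|\zeta|^m+\frac{\lambda^m}2.$$

Since $|\zeta|\ge\lambda$, we get $\Psi\le2\eta^{-m}+1/2$, which is false. Hence some $v_k$ represents an unknown zero, and Lemma 5.2 ii) identifies it. □

## 9. Algorithmic realization and global convergence

**Algorithm 1** (failure probability $p\in(0,1)$).

1. Run the procedure of Lemma 6.3 until it succeeds, at most $1+\lceil\log_2(1/p)\rceil$ times. List its result. If it never succeeds, stop.
2. With $K$ zeros listed, repeat the following at most $K+1+\lceil\log_2(1/p)\rceil$ times.
   - Draw independent uniform unit vectors $a,c$.
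   - Compute $\kappa_{j,m}$ for all $j\le\nu$ and $1\le m\le m_0$ with error at most $1/2$.
   - If a computed value is at least $7/2$, apply Theorem 8.1, list the new representative, and restart step 2.
3. Stop.

**Theorem 9.1 (Enumeration).** *Let $F$ be a polynomial map of degree at most $d$ that satisfies A1–A3.*

i) *Algorithm 1 terminates and lists representatives of distinct zeros in $U$. The full step Newton method converges quadratically from each of them.*

ii) *For every $K\ge0$, the cost until it lists a $(K+1)$st zero or stops is bounded by a universal polynomial in $n$, $d$, $K$, $\log(M/\eta)$, and $\log(1/p)$.*

iii) *With probability at least $1-p$, every zero in $\mathcal T(r_0)$ is listed.*

*Proof.* A computed value of at least $7/2$ implies $\kappa_{j,m}\ge3$. So every restart adds a new zero by Theorem 8.1, and there are only $D$ zeros. This gives i), with Lemma 5.2 iii). Assertion ii) follows by adding the costs of the stages.

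Step 1 fails with probability at most $p/2$. Otherwise it lists a zero in $\mathcal T(r)$. A ratio $\kappa_{j,m}\ge4$ always causes a restart. If $K$ zeros are listed and a zero in $\mathcal T(r)$ is missing, Theorem 7.2 therefore bounds the conditional probability of stopping by $p2^{-K-1}$. These bounds sum to $p$, and $\mathcal T(r_0)\subset\mathcal T(r)$. □

The level $r_0$ may be chosen freely above $\|F(x_0)\|$. For proper maps this gives all zeros in $\mathbb C^n$.

**Corollary 9.2.** *Let $F$ be a polynomial map of degree at most $d$. Suppose that we know $R_1\ge R_0>0$ and $r_0\ge\eta>0$ with the following properties:*

- *All zeros lie in $B(0,R_0)$, and $\|F\|\le r_0$ there.*
- *$\|F(x)\|\ge2^{17}\sqrt n\,r_0$ for $\|x\|\ge R_1$.*
- *All critical values have norm at least $\eta$.*

*Then all zeros of $F$ can be enumerated with probability at least $1-p$. The cost bound of Theorem 9.1 ii) holds with $\log(R_1/R_0)+\log(r_0/\eta)$ in place of $\log(M/\eta)$.*

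*Proof.* Apply Theorem 9.1 to $x\mapsto F(R_1x)$ with $x_0=0$. The set $\mathcal T(r_0)$ contains $B(0,R_0/R_1)$, and we may take $M=r_0(4R_1/R_0)^d$ as in (5.1). □

Such numbers exist for every proper polynomial map with simple zeros, although their logarithms need not be polynomial in the input size.

## 10. Holomorphic maps and singular zeros

In this section $F$ is holomorphic and bounded by $M$ on $B(0,8)$. We allow evaluations of $F$, of $J$, and of the Taylor coefficients of $t\mapsto F(tx)$ at $t=0$. Parts i)–iii) of Lemma 5.2 remain valid, since their proofs use neither the degree nor the scaling of $F$.

**Theorem 10.1.** *Let A1 and A3 hold with $C=2^{19}$. Then there is an algorithm with the properties in Theorem 9.1, with $d$ omitted from the cost bound.*

*Proof.* Put $\varepsilon_1=\eta^2/(512M)$. Let $\tilde F$ be the Taylor polynomial of $F$ of degree $d=\lceil\log_2(M/\varepsilon_1)\rceil$. Then $\|F-\tilde F\|\le\varepsilon_1$ on $B(0,4)$, and the Jacobians differ by at most $\varepsilon_1$ on $B(0,3)$.

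We apply Theorem 9.1 to $\tilde F$ with the parameters $2r_0$, $\eta/4$, and $2M$. Its enlarged level set cannot meet $\partial U$, so it lies in $U$. At points of this set with $\|\tilde F\|<\eta/4$ we have $\|J^{-1}\|\le2/\eta$, so $\tilde F'$ is invertible. Thus A1–A3 hold, and the residual threshold for representatives of $\tilde F$ is $\varepsilon_1$.

Every listed point has $\|F\|\le2\varepsilon_1$ and hence represents a zero of $F$. Two listed points on the same sheet of $F$ would be within $8\varepsilon_1/\eta=\eta/(64M)$ of each other. By Lemma 5.2 ii) for $\tilde F$, however, they are at least $3\eta/(32M)$ apart. So the zeros are distinct.

Conversely, a zero $x^*\in\mathcal T(r_0)$ of $F$ represents a zero of $\tilde F$ in the connected level set of $\tilde F$ at level $2r_0$. If the list for $\tilde F$ is complete, it contains a point within $\eta/(32M)$ of $x^*$. This point lies on the sheet of $x^*$. □

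We finally drop A3. The next theorem bounds the distance to the zeros themselves, whatever their multiplicities and separations.

**Theorem 10.2.** *Let A1 hold with $C=2^{21}$. Suppose that we know a bound $\bar D$ on the degree of $F$ on $U$, that is, on the number of its zeros counted with multiplicity. For $\gamma,p\in(0,1)$, we can compute a list such that, with probability at least $1-p$,*

i) *every listed point is within $\gamma$ of a zero in $U$, and*

ii) *every zero in $\mathcal T(r_0)$ is within $\gamma$ of a listed point.*

*The cost is polynomial in $n$, $\bar D$, $\log(M/r_0)$, $\log(1/\gamma)$, and $\log(1/p)$.*

*Proof.* Set

$$\varepsilon=\frac{r_0}2\Big(\frac{\gamma}{4\sqrt{n\bar D}}\Big)^{\bar D},\qquad\Lambda^2=\frac{2M^{2n-2}}{p\,\varepsilon^{2n}},\qquad\eta=\frac1{4\Lambda^2M},$$

and draw $y$ uniformly from $B(0,\varepsilon)$. Almost surely $y$ is a regular value. A change of variables gives

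$$\int\sum_{x\in U,\,F(x)=y}\|J(x)^{-1}\|^2\,dy\le\int_U\|J^{-1}\|^2|\Delta|^2\,dx\le M^{2n-2}\operatorname{vol}B(0,1).$$

With probability at least $1-p/2$, therefore, all preimages $x$ of $y$ in $U$ have $\|J(x)^{-1}\|\le\Lambda$.

In that case, for $\|y'-y\|<\eta$, the map $x'\mapsto x'-J(x)^{-1}(F(x')-y')$ is a contraction of the closed ball of radius $1/(2\Lambda M)$ around $x$, and $J$ is invertible on this ball. So every inverse branch extends to $B(y,\eta)$. Two branches that agree at one point coincide. Hence the branches exhaust all fibers over this ball, and $F-y$ satisfies A3.

Apply Theorem 10.1 to $F-y$ with the parameters $2r_0$, $\eta$, $2M$, and $p/2$. Refine the listed points to accuracy $\gamma/2$. Abort if the cost bound for $K=\bar D$ is exceeded or an operation is undefined. With probability at least $1-p$, the list approximates solutions of $F(x)=y$ in $U$ and includes all such solutions in $\mathcal T(r_0)$.

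It remains to compare the fibers over 0 and $y$. Let $W$ be a component of $U\cap\{\|F\|<r_0\}$. The map $F:W\to B(0,r_0)$ is proper, of degree $D'\le\bar D$. Let $\{y_1,y_2\}=\{0,y\}$, and take $x\in W$ with $F(x)=y_1$. For a unit vector $a$, the function

$$y'\mapsto\prod_{x'\in W,\,F(x')=y'}a^T(x'-x),$$

with preimages counted with multiplicity, is holomorphic and bounded by $2^{D'}$. It vanishes at $y_1$. By the Schwarz lemma, its modulus at $y_2$ is at most $2^{D'}\cdot2\varepsilon/r_0$.

For a uniform $a$ and any fixed $v$, the event $|a^Tv|<\|v\|/\sqrt{n\bar D}$ has probability at most $(n-1)/(n\bar D)$. So some $a$ avoids this event for all $D'$ factors at $y_2$. Consequently, some $x'\in W$ with $F(x')=y_2$ satisfies

$$\|x'-x\|\le2\sqrt{n\bar D}\,(2\varepsilon/r_0)^{1/\bar D}=\gamma/2.$$

The choice $y_1=y$ proves i). The choice $y_1=0$ proves ii), because $W\subset\mathcal T(r_0)$ whenever $W$ contains a zero of $\mathcal T(r_0)$. □

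## 11. Conclusions

For complex analytic equations, a bounded level set with a margin of order $\sqrt n$ is enough to reach every solution in the level set of the initial guess. Singular Jacobians on the way do not obstruct the method. The Taylor coefficients at the known zeros show whether a solution is missing, and the same coefficients define a function whose poles lead to a new one.

Several restrictions remain. The algorithm finds complex zeros and cannot be confined to real ones. It may list zeros of the enlarged level set, and these count toward its cost. It does not say which zero is the end of the real Newton path. We work in exact arithmetic and have not analyzed the bit complexity. The polynomial bounds have high degree, and we report no numerical experiments. The factor $\sqrt n$ enters through Lemma 5.3, and we do not know whether it can be removed.

## REFERENCES

[1] D. Armentano and M. Shub. Smale's fundamental theorem of algebra reconsidered. *Found. Comput. Math.*, 14, 2014. arXiv:1204.0036.

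[2] C. Beltrán and L.M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*, 11, 2011.

[3] D.A. Brake, J.D. Hauenstein, and A.C. Liddell. Decomposing solution sets of polynomial systems using derivatives. In *Mathematical Software – ICMS 2016*. Springer, 2016.

[4] F.H. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Develop.*, 16, 1972.

[5] K.M. Brown and W.B. Gearhart. Deflation techniques for the calculation of further solutions of a nonlinear system. *Numer. Math.*, 16, 1971.

[6] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Ann. of Math.*, 174, 2011.

[7] A. Dickenstein and I.Z. Emiris, editors. *Solving Polynomial Equations*, Chapter 1. Springer, 2005.

[8] T. Duff, C. Hill, A. Jensen, K. Lee, A. Leykin, and J. Sommars. Solving polynomial systems via homotopy continuation and monodromy. *IMA J. Numer. Anal.*, 39, 2019.

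[9] P.E. Farrell, Á. Birkisson, and S.W. Funke. Deflation techniques for finding distinct solutions of nonlinear partial differential equations. *SIAM J. Sci. Comput.*, 37, 2015.

[10] M. Giusti, G. Lecerf, and B. Salvy. A Gröbner free alternative for polynomial system solving. *J. Complexity*, 17, 2001.

[11] M.W. Hirsch and S. Smale. On algorithms for solving $f(x)=0$. *Comm. Pure Appl. Math.*, 32, 1979.

[12] E. Kaltofen. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. *SIAM J. Comput.*, 14, 1985.

[13] P. Lairez. A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time. *Found. Comput. Math.*, 17, 2017.

[14] A. Leykin, J.I. Rodriguez, and F. Sottile. Trace test. *Arnold Math. J.*, 4, 2018.

[15] A. Potschka. Backward step control for global Newton-type methods. *SIAM J. Numer. Anal.*, 54, 2016.

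[16] A. Potschka. Backward step control for Hilbert space problems. *Numer. Algorithms*, 81, 2019. arXiv:1608.01863.

[17] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of systems of polynomials. *SIAM J. Comput.*, 18, 1989.

[18] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

[19] M. Shub. Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric. *Found. Comput. Math.*, 9, 2009.

[20] A.J. Sommese, J. Verschelde, and C.W. Wampler. Symmetric functions applied to decomposing solution sets of polynomial systems. *SIAM J. Numer. Anal.*, 40, 2002.

[21] S. Telen, M. Van Barel, and J. Verschelde. A robust numerical path tracking algorithm for polynomial homotopy continuation. *SIAM J. Sci. Comput.*, 42, 2020. arXiv:1909.04984.
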